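# A Short Proof That Players with Limited Memory Converge

Claude

*Autonomous unpublished manuscript*

JEL: C7, D8

**Abstract**

Huck and Sarin study players who remember a fixed number of recent payoffs from each strategy, evaluate them by a monotonic rule, and choose at random among the strategies evaluated best. Their main theorem concerns finite generic games. From any initial memory of feasible payoffs, play converges with probability one to a limited memory equilibrium, and these equilibria are exactly the profiles that give every player at least her pure maxmin payoff. This note gives a short, self-contained proof of the whole theorem. An absorbing state is found by one minimization, whose objective involves only the strategies that are not being played.

## 1 Introduction

A player who learns only from her own payoffs never changes her mind about a strategy while she is not using it. This note shows that the convergence theorem of Huck and Sarin (1999, 2004) follows quickly from this fact.

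In their model a finite game is played repeatedly. Each player keeps a record of the last $H$ payoffs of each of her strategies, evaluates the records by a monotonic rule, and chooses a strategy whose evaluation is highest. Ties are broken at random. The theorem says that in a generic game play settles, with probability one, on a limited memory equilibrium (LME). It also identifies the LME as the profiles in which nobody earns less than her pure maxmin payoff.

The difficulty lies in the ties. Distinct payoffs do not make evaluations distinct: the records $(2,2)$ and $(1,3)$ have the same average. Ties can even support cycles in a generic game, as Section 4 shows.

Our proof does not analyze cycles. Among all reachable memories and all profiles, we choose a pair that minimizes the total evaluation of the unused strategies. Subject to this, we minimize the number of unused strategies whose record is not constant. Playing the chosen profile changes neither quantity, so it can be repeated until its records are constant. A remaining tie would then allow us to lower the second quantity. Hence there is no tie, and the state is absorbing.

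The closest earlier argument is that of Huck and Sarin (1999).[1] It rules out, in turn, limits that are not LME, cycles without ties, and infinitely recurring ties. The last step is a separate probabilistic lemma. That lemma needs a player to be able to earn the same payoff in $H$ consecutive uses of a strategy, which is delicate because her opponents' memories change in the meantime. The minimization replaces all three steps, and it supplies the required repetition directly. We keep two ideas from their proof: evaluations decline as strategies are abandoned, and constant records of different strategies cannot tie. Filling a record with a run of identical payoffs also occurs in Sarin (2000), who studies a single decision maker. The passage from reachability to almost sure absorption is standard (see, e.g., Young 1993).

Related arguments have been made for other learning rules. Jehiel and Samet (2005) prove convergence in generic games of perfect information when each move is valued by its last payoff, using induction on the game tree. Conjeaud (2023) uses the fact that the second-highest value of a greedy Q-learner cannot rise. Liu, Xu and Zhao (2026, Lemma 2) rank a Q-learner's two actions lexicographically, by value and then by a fixed priority, and observe that the lower of the two ranks can only fall. A fixed priority is not enough here, because a state at rest under that priority may still contain a tie, which random choice can break the other way. What this note adds is the joint minimization over memories and profiles, with non-constant records as the second criterion.

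Section 2 sets out the model and Section 3 proves the theorem. Section 4 examines the role of the assumptions, and Section 5 concludes.

[1] The theorem consists of their Propositions 1 and 2. Numbering and comparisons refer to the 1999 working paper. Of the 2004 journal version, only the abstract was available to us. We know of no proof by other authors.

## 2 The Model

There are $n$ players. Player $i$ has a finite strategy set $S^i$ and a payoff function $u^i:S\to\mathbb R$, where $S=\times_i S^i$. We regard the sets $S^i$ as disjoint. The game is *generic* if each $u^i$ takes distinct values at distinct profiles.

Fix $H\ge 1$. A *state* $m$ assigns to each strategy $a\in S^i$ of each player $i$ a *record* $m(a)\in\mathbb R^H$. Every entry of $m(a)$ is a feasible payoff of $a$, that is, it equals $u^i(a,s^{-i})$ for some $s^{-i}$. As in Huck and Sarin, this applies to the initial state as well. The set $M$ of states is finite. A record is *constant* if all its entries are equal, and $U^i(s)$ denotes the constant record with entry $u^i(s)$.

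Player $i$ evaluates records by a rule $f^i:\mathbb R^H\to\mathbb R$. The rules may differ across players, and all are assumed to be monotonic.

**Definition 1** *A rule $f$ is monotonic if $f(x)>f(y)$ whenever $x_h>y_h$ for all $h=1,\dots,H$.*[2]

Let $B^i(m)$ be the set of $a\in S^i$ that maximize $f^i(m(a))$, and let $B(m)=\times_i B^i(m)$. In state $m$ each player $i$ chooses from $B^i(m)$, independently of the others, giving each element a probability bounded away from zero. Thus only profiles in $B(m)$ are played, and there is a $p>0$ such that, after any history, each of them is played with probability at least $p$.

When $s$ is played, each player $i$ replaces the record $(x_1,\dots,x_H)$ of $s^i$ by $(x_2,\dots,x_H,u^i(s))$. All other records stay as they are. We write $m[s]$ for the resulting state. Comparing entries shows that

$$m[s]=m\quad\Longleftrightarrow\quad m(s^i)=U^i(s)\ \text{ for all } i. \tag{1}$$

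A state is *reachable* from $m^0$ if it is obtained from $m^0$ by zero or more steps $m\to m[s]$ with $s\in B(m)$. A state $m$ is *absorbing* if $m[s]=m$ for every $s\in B(m)$.

[2] Every rule that is monotonic in the sense of Huck and Sarin has this property, so nothing is lost. The average, the minimum and the maximum are examples.

## 3 Limited Memory Equilibrium

We first recall the equilibrium concept and characterize it, and then prove convergence.

**Definition 2** *A profile $s$ is an LME if $B(m)=\{s\}$ for some absorbing state $m$.*

For $a\in S^i$ put $u^i_{\min}(a)=\min_{s^{-i}}u^i(a,s^{-i})$, and let $u^i_{\max\min}=\max_{a\in S^i}u^i_{\min}(a)$. The characterization is the easy half of the theorem. Its proof is essentially that of Huck and Sarin, and we include it for completeness.

**Proposition 1** *In a finite generic game with monotonic rules, the LME are exactly the profiles $s$ with $u^i(s)\ge u^i_{\max\min}$ for every $i$.*

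**Proof.** Suppose that $s$ satisfies the inequalities. Define $m$ by giving each $s^i$ the record $U^i(s)$, and each other $a\in S^i$ the constant record with entry $u^i_{\min}(a)$. For such $a$ we have $u^i_{\min}(a)\le u^i_{\max\min}\le u^i(s)$, and genericity excludes $u^i_{\min}(a)=u^i(s)$. So $B(m)=\{s\}$ by monotonicity, and $m$ is absorbing by (1).

Conversely, let $m$ be absorbing with $B(m)=\{s\}$, so that $m(s^i)=U^i(s)$ by (1). Let $a\in S^i$ satisfy $u^i_{\min}(a)=u^i_{\max\min}$. If $u^i(s)<u^i_{\max\min}$, then every entry of $m(a)$ exceeds $u^i(s)$. By monotonicity this contradicts $s^i\in B^i(m)$. $\square$

The main part of the theorem is the following. Its proof does not use Proposition 1.

**Proposition 2** *In a finite generic game with monotonic rules, from any initial state, the process reaches with probability one an absorbing state $m$ for which $B(m)$ is a singleton. From then on the same LME is played in every period.*

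**Proof.** Fix any state and let $R$ be the set of states reachable from it. Given a profile $s$, call a strategy *idle* if it is not used in $s$. For $m\in R$ and any $s\in S$, let

$$V(m,s)=\sum_i\ \sum_{a\in S^i\setminus\{s^i\}} f^i(m(a))$$

be the total evaluation of the idle strategies, and let $N(m,s)$ be the number of idle strategies whose record is not constant. Choose $(m,s)$ in the finite set $R\times S$ to minimize $V$ and, subject to that, to minimize $N$.

*The profile $s$ can be repeated.* Replacing $s^i$ by $a\in S^i$ changes $V$ by

$$f^i(m(s^i))-f^i(m(a)). \tag{2}$$

By minimality this is never negative. Hence $s\in B(m)$, and so $m[s]\in R$. Playing $s$ changes no idle record, so $(m[s],s)$ has the same $V$ and $N$ and is again a minimizing pair. Applying this $H$ times, we may assume that $m(s^i)=U^i(s)$ for all $i$.

*There is no tie.* Suppose that $a\in B^i(m)$ and $a\ne s^i$. If $m(a)$ were constant, its entry would differ from $u^i(s)$ by genericity, and then $a$ and $s^i$ could not tie, by monotonicity. So $m(a)$ is not constant, whereas $m(s^i)$ is. Replacing $s^i$ by $a$ therefore lowers $N$ by one, and by (2) it leaves $V$ unchanged. This contradicts minimality. Hence $B(m)=\{s\}$, and $m$ is absorbing by (1).

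Thus a state of the required kind is reachable from every state, and a shortest path to one has fewer than $L=|M|$ steps. After any history, the process follows such a path with probability at least $p^L$. The probability that it has not reached such a state within $kL$ periods is therefore at most $(1-p^L)^k$, which tends to zero. $\square$

## 4 Discussion

The words "with probability one" cannot be dropped from Proposition 2. Consider the following generic game, with $H=2$ and the average rule.

| | $l$ | $r$ |
|---|---|---|
| $t$ | 1, 1 | 4, 2 |
| $b$ | 2, 4 | 3, 3 |

Give $t$ and $l$ the record $(1,4)$, and give $b$ and $r$ the record $(2,3)$. Let the players choose $(t,l),(t,r),(b,l),(b,r)$ in turn. Each new payoff equals the one being deleted, so all evaluations stay at $5/2$ and every choice is permitted. After four periods the initial state returns. In particular, no function of the state can fall strictly at every change of state. The proof avoids this obstacle because it uses $V$ and $N$ only at a minimizing pair.

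Genericity and monotonicity enter the proof of Proposition 2 only once, to ensure that

> no player gives the same evaluation to constant records of two different strategies of hers.

Proposition 2 therefore holds in every finite game and for all rules, monotonic or not, that meet this condition on records of feasible payoffs. Under the same condition, each strategy $a$ may have its own rule and its own record length $H_a\ge1$. The only change in the argument is that $s$ is repeated $\max_a H_a$ times. Huck and Sarin (1999, Section 6) mention an extension to unequal lengths without giving the proof. We do not claim Proposition 1 in this generality, since its proof needs higher payoffs to be evaluated more highly across strategies.

## 5 Conclusion

In finite generic games with monotonic rules, convergence to an LME rests on two facts. Playing a profile leaves the idle records untouched, and constant records of different strategies cannot tie. The first allows a minimizing profile to be repeated, and the second makes the resulting state absorbing. The further results of Huck and Sarin, on which LME are selected when memories mutate, are separate from this theorem and have not been treated here.
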